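\documentclass[a4paper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ostar}{\mathcal{O}^\star}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\eCC}{\mathrm{eCC}}
\newcommand{\AppCC}{\mathrm{AppCC}}
\newcommand{\USCE}{\textup{util-$\beta$-SCE}}
\newcommand{\ESCE}{\textup{egal-$\beta$-SCE}}
\newcommand{\SC}{\textsc{Set Cover}}

\title{Subexponential Algorithms and Tight Conditional Lower Bounds\\
for Electing Successive Committees of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In successive committee elections one chooses $k$ out of $m$ candidates for each
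of $\tau$ days, and each candidate may serve one stretch of at most $f$ days.
Jain and Kaczmarczyk (2025) gave algorithms that are exponential in $m$ or in
$k\tau$. We ask how far these can be improved for fixed $k$, and find that the
answer depends on whether $f$ divides $\tau$. If it does, or if $k\le3$, or if the
objective is egalitarian, then recent set packing algorithms yield time
$\Ostar(2^{o(\tau/f)})$. In general we obtain times $\Ostar(2^m)$ and
$\Ostar(4^{k\tau/f})$. Our main result is that, under the Log-Set Cover
Conjecture, no smaller bases work for all $k$. This holds for utilitarian
Chamberlin--Courant series, for every fixed $f\ge2$ and every fixed nonzero value
of $\tau\bmod f$. In the same setting, a subexponential algorithm for $k=4$ would
already give a randomized one for \SC{} with $N$ elements and $N^{1.99}$ sets of
unrestricted size.
\end{abstract}

\section{Introduction}

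A mountain rescue station needs a crew of four on each day of a holiday period.
Every volunteer can come once, for at most two days in a row. The station wants
to maximize the number of skills present, summed over the days. If the period has
six days, staggering the volunteers never helps. The three crews of the odd days
are disjoint, and so are those of the even days. Hence the station can take the
better triple and keep each of its crews for two days. With seven days this
argument fails, and it may be best to exchange two volunteers every morning. We
show that this leftover day governs the complexity of the task.

The station faces a \emph{successive committee election}, a model due to
Bredereck, Kaczmarczyk, and Niedermeier~\cite{BKN}. They proved most of its
variants NP-hard for committee size $k=3$ and term limit $f=1$. Jain and
Kaczmarczyk~\cite{JK} then gave exponential algorithms for few candidates and for
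a short time horizon, without lower bounds on the running times.

The usual tools for such lower bounds have since disappeared. Preprints from late
2026 refute the Exponential Time Hypothesis (ETH)~\cite{Ant,OAI,Gas} and the Set
Cover Conjecture of Cygan et al.~\cite{Cyg}. Covering and packing with sets of
bounded size now take subexponential time, and so does
Hamiltonicity~\cite{CMZ,KKN,KPSZ,Gas}. One might expect the same for committees of
bounded size. However, the new algorithms for \SC{} on $N$ elements are
subexponential only for sets of size $o(\log N)$. The Log-Set Cover Conjecture of
Krauthgamer and Trabelsi~\cite{KT}, which concerns sets of size $O(\log N)$,
remains open~\cite{CMZ}.

We show that successive elections with fixed $k$ lie on both sides of this border
(see Table~\ref{tab}).
\begin{enumerate}
\item[(1)] If $f$ divides $\tau$, or $k\le3$, or the objective is egalitarian,
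then the problem reduces to packing sets of bounded size. It is therefore
subexponential in both $m$ and $\tau$ (Theorem~\ref{thm:sub}).
\item[(2)] For the utilitarian objective and three Chamberlin--Courant scores,
every other choice of $k$, $f$, and $\tau\bmod f$ can simulate \SC{} with sets of
\emph{unrestricted} size. A subexponential algorithm would give a randomized one
for \SC{} with $N^c$ sets, for each $c<\lfloor k/2\rfloor$
(Theorem~\ref{thm:four}).
\item[(3)] In the setting of (2), with polynomially many voters, the best base of
the exponential in $m$ that works for all $k$ \emph{equals} the best base
$\sigma$ for \SC{} with sets of logarithmic size (Theorem~\ref{thm:m}). The best
base in $k\tau/f$ lies between $\sigma^2$ and $4$ (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The Log-Set Cover Conjecture implies $\sigma=2$, so under
it the two bases are exactly $2$ and $4$.
\end{enumerate}

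The lower bounds rest on one construction (Lemma~\ref{lem:relay}). With a leftover
day, two small bonuses force a long run of committees in which each hands over a
prescribed number of members to the next. The identities of these members carry
$\Theta(\log m)$ bits. Thus a series of small committees can remember a large set
while it lists the elements of that set.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
case & bound in \cite{JK} & new bound & excluded\\
\midrule
egal, or util with $f=1$ & $2^m$, \ $2.851^{(k-0.5501)\tau}$ & $2^{o(m)}$, \ $2^{o(\tau/f)}$ & \\
util with $f\mid\tau$ or $k\le3$ & as in the rows below & $2^{o(m)}$, \ $2^{o(\tau/f)}$ & \\
util, parameter $m$ & $4^{fm}$, \ $m!(k+1)^m$ & $2^m$ & $(2-\varepsilon)^m$\\
util, parameter $\tau$ & $(2^{f+2}e)^{k\tau+o(\tau)}$, fixed $f$ & $4^{(k-1)\tau/f+o(\tau/f)}$ & $(4-\varepsilon)^{k\tau/f}$\\
\bottomrule
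\end{tabular}
\caption{Running times for fixed $k$, up to polynomial factors. The last column
assumes the Log-Set Cover Conjecture. It holds for the scores $\AppCC$, $\CC$, and
$\eCC$, for every fixed $f\ge2$ and nonzero $\tau\bmod f$, and for some $k$
depending on $\varepsilon$.}\label{tab}
\end{table}

Several ingredients come from earlier work. Lemma~\ref{lem:chain} extends the
reduction of the egalitarian problem to $f=1$~\cite[Lemma~1]{BKN}. Kowalik and
Lauri~\cite{KL} encode \SC{} by paths with distinct colors. From Krauthgamer and
Trabelsi~\cite{KT} we take two ideas: guessing how many elements each set covers,
and cutting a path into pieces of logarithmic length. Other models of committee
sequences let the votes change over time~\cite{BFK,DFB}. Here a single profile
scores all days, so our reductions have to enforce the order of the committees
without referring to dates.

\section{Preliminaries}

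We write $[x]=\{1,\dots,x\}$. Logarithms are binary, $H$ is the binary entropy
function, and $\Ostar$ hides factors polynomial in the input size. The committee
size $k$ is always a constant, and the degree of the polynomial may depend on it.

Randomized algorithms have bounded error. Before calling one exponentially often,
we reduce its error by polynomially many repetitions. A problem is
\emph{subexponential in $x$} if it has a randomized
$\Ostar(2^{\varepsilon x})$-time algorithm for every $\varepsilon>0$.

\paragraph{Committee scoring functions.}
An election has a set $C$ of $m$ candidates and $n$ voters. A \emph{committee} is
a $k$-subset of $C$. For approval ballots, $\AppCC(W)$ counts the voters who
approve some member of $W$. For rankings, a voter's satisfaction with $W$ is $m$
minus the position of the voter's favorite member of $W$. Then $\CC(W)$ is the sum
and $\eCC(W)$ is the minimum of these satisfactions.

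Our lower bounds concern $\mathcal B=\{\AppCC,\CC,\eCC\}$. Our algorithms accept
every polynomial-time computable score $\beta$ whose values are nonnegative
integers bounded by a polynomial in the input size.

\paragraph{Central problem.}
A \emph{series} is a sequence $(W_1,\dots,W_\tau)$ of committees in which the days
of each candidate form a (possibly empty) interval of at most $f$ days. Given an
election and integers $k,f,\tau,\eta$, the problem \USCE{} asks for a series with
$\sum_i\beta(W_i)\ge\eta$. The problem \ESCE{} asks for one with
$\min_i\beta(W_i)\ge\eta$. Throughout, we write
\[
\tau=qf+r\qquad\text{with } r\in[f].
\]
Thus $r=f$ exactly when $f$ divides $\tau$. Committees that are at least $f$ days
apart are disjoint. Hence a series exists if and only if $k(q+1)\le m$, which we
assume.

\paragraph{Set Cover.}
In \SC{} we ask whether at most $t$ sets of a given family cover a universe of $N$
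elements. Let $\sigma$ be the infimum of all $b\ge1$ such that, for every constant
$\Delta$, instances with sets of size at most $\Delta\log N$ can be solved in
randomized time $\Ostar(b^N)$. Dynamic programming gives $\sigma\le2$. The Log-Set
Cover Conjecture~\cite{KT}, in its form for randomized
algorithms~\cite[Conjecture~1.2]{CMZ}, implies $\sigma=2$. This is the only
consequence of the conjecture that we use.

\begin{proposition}[Chen, Mao, and Zhang {\cite[Theorem~3.5]{CMZ}}]\label{prop:sparse}
Consider a \SC{} instance with sets of size at most $d$. Let $1\le\ell\le N/d$ be
an integer and let $V=\sum_{i\le d\ell}\binom Ni$. In time $\Ostar(V)$ one can list
at most $V$ subfamilies, each with at most $\ell\lceil V^{1/\ell}\rceil$ sets, one
of which contains a minimum cover if a cover exists.
\end{proposition}

Take $d=\lfloor\Delta\log N\rfloor$ and $\ell=\lfloor\theta N/d\rfloor$ for a
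constant $\theta\in(0,1/2]$. We get at most $2^{H(\theta)N}$ instances, each with
at most $N^{1+\Delta H(\theta)/\theta+o(1)}$ sets. Letting $\theta$ tend to $0$
gives the following.

\begin{corollary}\label{cor:poly}
Let $b\ge1$. If, for every constant $c$, \SC{} with at most $N^c$ sets can be
solved in randomized time $\Ostar(b^N)$, then $\sigma\le b$.
\end{corollary}

\paragraph{Packing algorithms.}
We use two deterministic algorithms. The first builds on the refutation of ETH,
and we need it only for Theorem~\ref{thm:sub}.

\begin{proposition}[Gaspers {\cite[Theorem~60]{Gas}}]\label{prop:pack}
Fix $d$. Given $p$ and a family of sets of size at most $d$ with polynomially
bounded nonnegative integer weights, the maximum weight of $p$ pairwise disjoint
sets can be computed in time $\Ostar(2^{o(p)})$.
\end{proposition}

Consider a directed acyclic multigraph with a source, some accepting nodes, and a
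set as a label on each arc. A path from the source to an accepting node is
\emph{clean} if its labels are pairwise disjoint. The next statement is the
Boolean case of multilinear monomial detection in skew circuits, applied to the
sum over all paths of the product of their labels.

\begin{proposition}[Nederlof {\cite[Theorem~1.2]{Ned}}]\label{prop:path}
One can decide in time $\Ostar(2^{p+o(p)})$ whether there is a clean path whose
labels have total size $p$.
\end{proposition}

The proof of the statement marked with $\bigstar$ is in the appendix.

\section{The Case of Whole Terms or Small Committees}

We first bring series into a normal form. A \emph{chain} is a sequence
$(X_0,\dots,X_{2q})$ of committees with $X_i\cap X_j=\emptyset$ whenever
$|i-j|\ge2$. Its \emph{value} is
\[
r\sum_{j\text{ even}}\beta(X_j)+(f-r)\sum_{j\text{ odd}}\beta(X_j).
\]

\begin{lemma}\label{lem:chain}
For every score, the maximum total score of a series equals the maximum value of
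a chain.
\end{lemma}
\begin{proof}
Given a chain, let each even member serve for $r$ days and each odd member for
$f-r$ days. A candidate lies in at most two members, and these are consecutive. So
this is a series, and its total score is the value of the chain.

Given a series, let $s_\rho$ be the total score of the days congruent to $\rho$
modulo $f$. Choose $a\in[r]$ maximizing $s_a$ and $b\in[f]\setminus[r]$ maximizing
$s_b$. If $r=f$, put $b=a$. In the list of $2q+1$ days
$a,\,b,\,a+f,\,b+f,\,\dots,\,a+qf$, nonconsecutive entries differ by at least $f$.
Their committees thus form a chain, whose value is
$rs_a+(f-r)s_b\ge\sum_{\rho\in[f]}s_\rho$.
\end{proof}

The even members of a chain are pairwise disjoint, and so are the odd ones. The
next lemma recovers a chain from two such families under a purely local condition.
We write $\beta(\mathcal X)$ for the total score of a family $\mathcal X$.

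\begin{lemma}\label{lem:two}
Let $\mathcal X_0$ and $\mathcal X_1$ be families of $q+1$ and of $q$ pairwise
disjoint committees, respectively. Suppose that each member of either family meets
at most two members of the other. Then there is a chain of value at least
$r\beta(\mathcal X_0)+(f-r)\beta(\mathcal X_1)$. For $k\ge2$, it can be chosen to
use at most $2(k-1)q+k$ candidates.
\end{lemma}
\begin{proof}
The bipartite intersection graph of the two families consists of paths and even
cycles. As $|\mathcal X_0|>|\mathcal X_1|$, some component is a path with $p+1$
members of $\mathcal X_0$ and $p$ members of $\mathcal X_1$. Start the chain with
this path.

Each family has $q-p$ further members, all disjoint from the committees of the
path. Take the remainder with the larger total score and append each of its
members twice in a row. Each appended committee gets weight $f$, which proves the
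bound on the value.

Consecutive members of the path intersect, so the path uses at most $k+2p(k-1)$
candidates. The rest uses $k(q-p)\le2(k-1)(q-p)$ candidates.
\end{proof}

\begin{theorem}\label{thm:sub}
For fixed $k$, \ESCE{} can be solved deterministically in time
$\Ostar(2^{o(\tau/f)})$, and hence in time $\Ostar(2^{o(m)})$. The same holds for
\USCE{} if $f$ divides $\tau$, or if $\beta$ takes only the values $0$ and $1$, or
if $k\le3$.
\end{theorem}
\begin{proof}
We list all $\binom mk$ committees and reduce to Proposition~\ref{prop:pack} with
$p\le2q+1$. This suffices because $q<\tau/f$ and $q<m$.

The egalitarian problem asks for $q+1$ disjoint committees of score at least
$\eta$. If $r=f$, then by Lemma~\ref{lem:chain} the utilitarian optimum is $f$
times the largest total score of $q+1$ disjoint committees. For scores in
$\{0,1\}$, let $p\le q+1$ be maximal such that there are $p$ disjoint committees of
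score $1$. Each residue class of days contributes at most $p$, and serving these
committees first attains $\min\{\tau,fp\}$. So this is the optimum.

For $k\le2$ the condition of Lemma~\ref{lem:two} always holds, so the two families
can be optimized separately. It remains to treat $k=3$. We use three kinds of
subsets of $C\times\{0,1\}$, where $A$ and $B$ range over committees:
\begin{itemize}
\item \emph{even pieces} $(A\times\{0\})\cup\{(c,1)\}$ with $c\in A$, of weight $r\beta(A)$;
\item \emph{odd pieces} $(B\times\{1\})\cup\{(c,0)\}$ with $c\in B$, of weight $(f-r)\beta(B)$;
\item \emph{double pieces} $(A\times\{0\})\cup(B\times\{1\})$ with $|A\cap B|\ge2$,
of weight $r\beta(A)+(f-r)\beta(B)$.
\end{itemize}
We claim that the optimum is the maximum, over $0\le i\le q$, of the weight of a
disjoint collection of $i$ double, $q+1-i$ even, and $q-i$ odd pieces.

Given such a collection, its committees $A$ form a family $\mathcal X_0$ and its
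committees $B$ form a family $\mathcal X_1$. The committee of an even or odd piece
has a candidate $c$ that the other family does not use, so it meets at most two
members of that family. A committee of a double piece meets its partner and at
most one further member. Hence Lemma~\ref{lem:two} applies.

Given a chain, form a double piece from any two consecutive members that share at
least two candidates. No member is used twice, since its two neighbors are
disjoint and $k=3$. Every remaining member shares at most one candidate with each
neighbor. It thus has a candidate $c$ of its own and yields an even or odd piece.
All these pieces are disjoint, which proves the claim.

To prescribe the number of pieces of each kind, create one new element for each of
the $2q+1-i$ pieces wanted. Replace every piece by its extensions with one new
element of its kind. The resulting sets have size at most $7$.

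Finally, the weights must be polynomially bounded even if $f$ is given in binary.
Let $M\ge1$ be a polynomial bound on $\beta(\mathcal X_0)$ and
$\beta(\mathcal X_1)$. For $r<f$, the comparison of two solutions depends only on
how $r/(f-r)$ compares with the fractions that have numerator and denominator in
$[M]$. By taking a mediant if necessary, we can replace $r$ and $f-r$ in the
weights by integers in $[2M]$ that preserve all these comparisons. Multiplying the
weights by $M+1$ and adding the term $\beta(A)$ to even and double pieces then
lets us read off both totals of an optimal solution.
\end{proof}

Theorem~\ref{thm:sub} covers the threshold Chamberlin--Courant score studied
in~\cite{JK}, whose values are $0$ and $1$. For approval and weakly separable
scores the utilitarian problem is polynomial~\cite{BKN}. Among the problems
of~\cite{JK} with fixed $k$ and polynomially bounded scores, this leaves \USCE{}
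with $\beta\in\mathcal B$, $k\ge4$, and $r<f$.

\section{The Case of Few Candidates}

We first note that the scores in $\mathcal B$ can imitate an arbitrary table of
committee scores.

\begin{lemma}[$\bigstar$]\label{lem:table}
Fix $k$, $M$, and $\beta\in\mathcal B$. Given $w\colon\binom Ck\to\{0,\dots,M\}$ and
$\tau$, one can compute in time polynomial in $|C|+\tau$ an election on a set
$C'\supseteq C$ with $|C'|\le|C|+M+k$, and numbers $a$ and $D>0$, such that
\[
|\beta(W)-a-Dw(W)|<\frac D{2\tau}\qquad\text{for all committees }W\subseteq C'.
\]
Here $w(W)=0$ if $W\not\subseteq C$.
\end{lemma}

For an integer $\eta$, a series then has total $w$-score at least $\eta$ if and only
if it has total $\beta$-score at least $\tau a+D(\eta-\frac12)$. So we may specify
instances by tables. Our reductions pass through the following path problem.

\begin{definition}
An \emph{anchored graph} with parameters $L\ge1$ and $s\ge0$ is a bipartite
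multigraph with the following data.
\begin{enumerate}
\item[a)] There are left \emph{terminals} $x_0,x_\infty$ and right terminals
$y_0,y_\infty$. The only edge at $x_0$ is $x_0y_0$, the only edge at $y_\infty$ is
$x_\infty y_\infty$, and there is no edge $y_0x_\infty$.
\item[b)] Every other vertex has an \emph{anchor}. Left vertices take theirs from
a set of $L$ left anchors, and right vertices from a disjoint set of $L$ right
anchors.
\item[c)] Every edge has a \emph{cargo}, which is an $s$-subset of a set $Z$.
\end{enumerate}
A path from $x_0$ to $y_\infty$ is \emph{admissible} if no anchor occurs twice on
it and its nonconsecutive edges have disjoint cargos. It is \emph{full} if it is
admissible and contains all $2L$ anchors.
\end{definition}

Let $\pi(L,R)=\prod_{i=0}^{L-1}(1-i/R)$. We have $\pi(L,L)=L!/L^L\ge e^{-L}$. For
$R\ge2L$ we have $\pi(L,R)\ge(1-L/R)^L\ge4^{-L^2/R}$.

\begin{lemma}\label{lem:relay}
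Fix $\beta\in\mathcal B$ and integers $0<r<f$, $2\le h\le h'$, and $s\ge0$. Put
$\kappa=h+h'$. Let $G$ be an anchored graph with parameters $L$ and $s$. Let
$R\ge L$ satisfy $R\equiv L\pmod\kappa$, with $R=L$ if $s>0$. Suppose that no anchor
belongs to more than $R^{h-1}$ vertices. In time polynomial in $|G|+|Z|+R$ one can
sample an instance of \USCE{} with
\[
k=\kappa+s,\qquad \tau=qf+r\ \text{ for some } q\le R+1,\qquad
m\le\kappa R+|Z|+O(1),\qquad n\le m^{O(1)}.
\]
If $G$ has no admissible path, it is always a no-instance. If $G$ has a full path,
it is a yes-instance with probability at least $\pi(L,R)^\kappa$.
\end{lemma}
\begin{proof}
We describe the candidates and the scores, and then prove the two implications.

\paragraph{Candidates.}
The anchors and the elements of $Z$ are candidates. We add $h-1$ left and $h'-1$
right \emph{pools}, each a copy of $\mathbb Z_R$. For each left anchor, give its
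vertices distinct codes in $\mathbb Z_R^{h-1}$, and add one uniformly random vector
to all these codes. A left vertex is then represented by $h$ candidates: its
anchor and, from each left pool, the corresponding coordinate of its shifted code.
Right vertices are represented by $h'$ candidates in the same way. The shifts of
different anchors are independent. Each left terminal gets $h$ new candidates and
each right terminal gets $h'$.

Distinct vertices are represented by distinct sets, so we identify vertices with
these sets. Left and right vertices are disjoint. The \emph{core} $K$ consists of
all candidates outside $Z$. Its size is
\[
|K|=2\kappa+2L+(\kappa-2)R=\kappa(q+1),\qquad\text{where }
q=L+1+\frac{(\kappa-2)(R-L)}\kappa\le R+1 .
\]

\paragraph{Scores.}
We identify an edge with the committee formed by its two ends and its cargo. Let
$E_0$ and $E_\infty$ be the edges $x_0y_0$ and $x_\infty y_\infty$. The other edges at
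$y_0$ are \emph{opening}, and the other edges at $x_\infty$ are \emph{closing}. No
edge is both. If $s=0$, every committee made of pool candidates is a
\emph{filler}. A filler contains no vertex.

Put $\Lambda=2f$. Opening and closing edges score $\Lambda+1$, all other edges and
all fillers score $\Lambda$, and the remaining committees score $0$. Every
committee of positive score has exactly $\kappa$ core candidates. The threshold is
\[
\eta=\Lambda\tau+2(f-r).
\]
Lemma~\ref{lem:table} turns this table into an election. By Lemma~\ref{lem:chain},
the instance is a yes-instance if and only if some chain has value at least $\eta$
under the table.

\paragraph{From a path to a chain.}
Fix a full path. Its anchors are distinct, so its shifted codes are independent
and uniform. Its vertices are therefore pairwise disjoint with probability
$\pi(L,R)^{\kappa-2}$. Suppose that this happens.

List the $2L+3$ edges of the path in order. The unused core candidates are
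$(\kappa-2)(R-L)$ pool candidates. If there are any, then $s=0$, so we can split
them into $q-L-1$ fillers and append each filler twice. This gives a chain. Its
members with the odd indices $1$ and $2L+1$ are opening and closing, so its value
is $\eta$.

\paragraph{From a chain to a path.}
Let $(A_0,B_1,A_1,\dots,B_q,A_q)$ be a chain of value at least $\eta$. All opening
edges contain $y_0$, so their total weight in the chain is at most $f$. The same
holds for closing edges. Every member has weight at least $1$, as $0<r<f$. If some
member scored $0$, the value would be at most $\Lambda(\tau-1)+2f<\eta$. Hence all
members have positive score, and the cores of $A_0,\dots,A_q$ partition $K$.

The only committee of positive score that meets $x_0$ is $E_0$. So $E_0$ is one of
the $A_\ell$, and consequently no $A_\ell$ is opening. Likewise, $E_\infty$ is one of
the $A_\ell$ and no $A_\ell$ is closing. The $B_\ell$ are pairwise disjoint, so at
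most one of them is opening and at most one is closing. To reach $\eta$, there must
be an opening $B_i$ and a closing $B_j$. Reversing the chain if necessary, we
assume $i<j$.

The core of $B_\ell$ lies in $A_{\ell-1}\cup A_\ell$. Put
$z_\ell=|K\cap B_\ell\cap A_\ell|$. The disjoint committees $B_\ell$ and $B_{\ell+1}$
take $z_\ell$ and $\kappa-z_{\ell+1}$ of the $\kappa$ core candidates of $A_\ell$.
Therefore
\begin{equation}\label{eq:mono}
z_1\le z_2\le\dots\le z_q .
\end{equation}

Since $E_0$ meets $B_i$, it equals $A_{i-1}$ or $A_i$. Suppose that $E_0=A_i$. The
committee $B_{i+1}$ avoids $y_0\subseteq B_i$. So it differs from $E_0$ and avoids
$x_0$ too. Thus $z_{i+1}=\kappa$, and \eqref{eq:mono} gives $z_j=\kappa$. Then $A_j$
has the same core as $B_j$. This is impossible, because the only $A_\ell$ containing
$x_\infty$ is $E_\infty$, while $B_j$ avoids $y_\infty$. Hence $E_0=A_{i-1}$.
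Symmetrically, $E_\infty=A_{j-1}$ would give $z_{j-1}=0$, hence $z_i=0$, and then
$A_{i-1}$ would have the same core as $B_i$. Hence $E_\infty=A_j$.

It follows that $K\cap B_i\cap A_i$ is the left end of $B_i$ and that
$K\cap B_j\cap A_j=x_\infty$. So $z_i=z_j=h$, and \eqref{eq:mono} yields
\[
z_i=z_{i+1}=\dots=z_j=h .
\]

Now let $i\le\ell<j$ and suppose that $K\cap B_\ell\cap A_\ell$ is a left vertex $x$,
as is the case for $\ell=i$. Then $A_\ell$ is not a filler, so it is an edge $xy$.
The set $K\cap A_\ell\cap B_{\ell+1}$ has $h'$ elements and avoids $x$, so it equals
$y$. Then $B_{\ell+1}$ is an edge $x'y$, and $K\cap B_{\ell+1}\cap A_{\ell+1}=x'$.

By induction, $A_{i-1},B_i,A_i,\dots,B_j,A_j$ are the consecutive edges of a walk
from $x_0$ to $y_\infty$. Its vertices are the ends of the disjoint edges
$A_{i-1},\dots,A_j$, so no vertex and no anchor repeats. Its nonconsecutive edges
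have disjoint cargos because they are nonconsecutive in the chain. The walk is thus
an admissible path.
\end{proof}

Our first application uses no cargo. It gives a barrier for every committee size
that Theorem~\ref{thm:sub} leaves out.

\begin{theorem}\label{thm:four}
Fix $\beta\in\mathcal B$, integers $k\ge4$ and $0<r<f$, and a real
$c<\lfloor k/2\rfloor$. If \USCE{} with these values of $k$, $f$, and $r$ is
subexponential in $m$ or in $\tau$, then \SC{} with at most $N^c$ sets is
subexponential in $N$.
\end{theorem}
\begin{proof}
Since $\tau\le fm$, it suffices to treat the parameter $m$. We may assume that
$c\ge1$ and that $N$ is large. Put $h=\lfloor k/2\rfloor$,
$g=\lceil\log^2N\rceil$, and $F=\lceil N^{c-1}g^2\rceil$.

\paragraph{Guesses.}
We describe the guesses that are correct for a fixed cover $\mathcal C$ with at
most $t$ sets. To \emph{select} a set means to delete its elements from the
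universe and from all sets, and to decrease $t$ by one.

First, while some set of $\mathcal C$ has at least $g$ elements left, guess and
select it. This happens at most $N/g$ times. Then discard all sets that still have
at least $g$ elements.

Second, the sizes of the sets now sum to at most $N^cg$, so at most $N/g$ elements
lie in more than $F$ sets. Guess and select at most $N/g$ sets of $\mathcal C$ that
cover these elements. Let $U$ be the remaining universe and let $L=|U|$. If $L=0$,
we accept this guess when $t\ge0$. Assume that $L\ge1$.

Third, assign each element of $U$ to one set of $\mathcal C$ that contains it. The
\emph{load} of a set is the number of elements assigned to it. Cut the list of all
sets greedily into intervals, each with at most $F$ sets and at most $g^2$ sets of
positive load. This gives at most $2N/g^2+1$ intervals. Guess the cut points and,
for each interval and each $a\in[g]$, the number of its sets with load $a$.

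These numbers define \emph{slots} $1,\dots,t'$, one for each set of positive load.
Slot $i$ has an interval $I_i$ and a load $a_i$. We keep a guess only if $t'\le t$,
$\sum_ia_i=L$, every element lies in at most $F$ sets, and every interval has at
most $F$ sets and $g^2$ slots. In total we guess $O(N/g)$ numbers of $O(\log N)$
bits, so there are $2^{o(N)}$ guesses.

\paragraph{The graph.}
Split $[L]$ into consecutive blocks of lengths $a_1,\dots,a_{t'}$. Call $j$ a
\emph{boundary} if $j=0$ or $j$ ends a block. For each position $j$ in block $i$,
each $S\in I_i$, and each $u\in S$, create a left vertex $(j,S,u)$ with anchor $u$.
Join it to right vertices $(j-1,S)$ and $(j,S)$. For each boundary $j$, all names
$(j,S)$ denote one and the same vertex. The vertex at boundary $0$ is $y_0$, and a
right vertex at position $j\ge1$ has anchor $j$. Join the vertex at boundary $L$ to
$x_\infty$, and add the edges $x_0y_0$ and $x_\infty y_\infty$. All cargos are empty.

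The boundary vertices separate the blocks. Inside a block, the parts for different
sets $S$ meet only in the two boundary vertices, and each part is separated by its
vertices $(j,S)$. So a path from $x_0$ to $y_\infty$ visits exactly one left vertex
per position and uses one set per block. If the path is admissible, its $L$
elements $u$ are distinct, so its $t'$ sets cover $U$. Conversely, for the correct
guess the assignment above yields a full path.

A right anchor belongs to at most $F$ vertices. An element lies in at most $F$
sets, and each set is available at no more than $g^3$ positions. So each anchor
belongs to at most $Fg^3\le N^{h-1}$ vertices, where we use $c<h$.

\paragraph{Running time.}
Let $0<\varepsilon\le1/2$, and choose $R\in[N/\varepsilon,N/\varepsilon+k]$ with
$R\equiv L\pmod k$. Apply Lemma~\ref{lem:relay} with $h'=k-h$ and $s=0$. The instance
has $m\le kN/\varepsilon+O(1)$, and the success probability is at least
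$4^{-k\varepsilon N}$. For each guess we sample $O(4^{k\varepsilon N})$ instances and
solve each in time $\Ostar(2^{\varepsilon^2m})$. We accept if one of them is a
yes-instance. The total time is $2^{3k\varepsilon N+o(N)}$, and $\varepsilon$ is
arbitrary.
\end{proof}

To gauge the case $k=4$, consider \SC{} with sets of size at most $(\log N)/64$.
Chen, Mao, and Zhang~\cite[Theorem~1.3]{CMZ} solve it in time
$\Ostar(2^{(0.99949+o(1))N})$. For $\theta=2^{-62}$ we have $H(\theta)<63.5\,\theta$,
so Proposition~\ref{prop:sparse} yields instances with at most $N^{1.995}$ sets. A
subexponential algorithm for $k=4$, $f=2$, and odd $\tau$ would therefore lower the
constant $0.99949$ below $10^{-16}$.

To obtain exact bases, we need a reduction in which almost all seats go to
elements of the universe. This is the purpose of the cargo.

\begin{lemma}\label{lem:exact}
Fix $\beta\in\mathcal B$, integers $0<r<f$ and $c\ge1$, and $\varepsilon>0$. There
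are a constant $k$ and a randomized polynomial-time reduction from \SC{} with at
most $N^c$ sets to \USCE{} with these values of $k$, $f$, and $r$, such that
\[
m\le(1+\varepsilon)N+O(1),\qquad k\tau/f\le(1+\varepsilon)N/2+O(1),\qquad n\le m^{O(1)}.
\]
No-instances are always mapped to no-instances. Yes-instances are mapped to
yes-instances with probability $\Omega(e^{-\varepsilon N})$.
\end{lemma}
\begin{proof}
Put $h=h'=c+3$, $\kappa=2h$, and $s=\lceil\kappa/\varepsilon\rceil$. We may assume that
$N$ is large, that $t\le N$, and that the universe is $[N]$ with $N=(2L-1)s$. For
the last condition, add fewer than $2s$ new elements as one new set and increase
$t$ by one, if necessary.

Consider a nondeterministic automaton with initial state $(\emptyset,0)$ and further
states $(S,i)$, where $S$ is a set of the family and $i\in[t]$. On reading $u\in[N]$
in state $(S,i)$, it may stay if $u\in S$. If $i<t$, it may also move to any
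$(S',i+1)$ with $u\in S'$. A cover with at most $t$ sets exists if and only if the
automaton can read a word of $N$ distinct letters.

Each edge will carry $s$ letters. Admissibility does not keep the cargos of
consecutive edges apart, so we separate them by hashing modulo primes, as
in~\cite{FKS}. For each of the first $s^2\lceil\log N\rceil+1$ primes $p$ and each set
of at most $s$ residues modulo $p$, let $\mathcal D$ contain the set of elements with
these residues. Then $|\mathcal D|\le(\log N)^{O(1)}$. For disjoint $s$-sets $X$ and
$X'$, the product of the $s^2$ differences between their elements has at most
$s^2\log N$ prime divisors. So some $D\in\mathcal D$ contains $X$ and avoids $X'$.

The graph has layers $j\in[2L]$, with the odd layers on the left. Layer $j$ has a
vertex $(j,\zeta,D)$ with anchor $j$ for each state $\zeta$ and each
$D\in\mathcal D$. In layer $1$ we allow only the initial state. Join $(j,\zeta,D)$ to
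$(j+1,\zeta',D')$ by an edge with cargo $X$ for every $s$-set $X$ such that
\[
X\cap D=\emptyset,\qquad X\subseteq D',\qquad
\text{and some ordering of $X$ can lead from $\zeta$ to $\zeta'$.}
\]
Join $x_0$ to $y_0$, $y_0$ to layer $1$, layer $2L$ to $x_\infty$, and $x_\infty$ to
$y_\infty$. Each of these four groups of edges gets its own $s$ new elements as cargo,
so $|Z|=N+4s$.

An admissible path visits no layer twice, so it crosses the layers in order.
Consecutive cargos between layers are disjoint, since one lies inside and the other
outside the set $D$ of their common vertex. Hence the path spells a word of $N$
distinct letters that the automaton can read. Conversely, given such a word, cut it
into blocks of length $s$ and separate consecutive blocks by members of
$\mathcal D$. Use $D=\emptyset$ in layer $1$, and a member of $\mathcal D$ containing
the last block in layer $2L$. This gives a full path.

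Each anchor belongs to at most $(N^{c+1}+1)|\mathcal D|\le L^{c+2}$ vertices. So
Lemma~\ref{lem:relay} applies with $R=L$. Since $\kappa L\le\varepsilon N/2+O(1)$, we get
$m\le N+\kappa L+O(1)\le(1+\varepsilon)N+O(1)$ and
$k\tau/f\le(s+\kappa)(L+2)\le(1+\varepsilon)N/2+O(1)$. The success probability is at least
$e^{-\kappa L}$.
\end{proof}

For the opposite direction we express chains as clean paths.

\begin{lemma}\label{lem:dag}
Fix $k$, and let $M$ bound the committee scores. In polynomial time one can build an
acyclic multigraph of size $(m+M)^{O(1)}$, with labels in $\binom C{\le k}$ and paths
of at most $2m$ arcs, that has a clean path if and only if some chain has value at
least $\eta$. Each such chain gives a clean path whose total label size is the number
of candidates in the chain.
\end{lemma}
\begin{proof}
The nodes are tuples $(j,P,v_0,v_1)$ with $-1\le j\le2q$, $P\in\binom C{\le k}$, and
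$0\le v_0,v_1\le mM$. The source is $(-1,\emptyset,0,0)$. For each committee $X$, an arc
with label $X\setminus P$ leads from $(j-1,P,v_0,v_1)$ to $(j,X\setminus P,v_0',v_1')$,
where $(v_0',v_1')$ arises by adding $\beta(X)$ to $v_{j\bmod2}$. A node accepts if
$j=2q$ and $rv_0+(f-r)v_1\ge\eta$.

Suppose that a path with committees $X_j$ has pairwise disjoint labels $P_j$, and put
$P_{-1}=\emptyset$. Then $X_j\subseteq P_{j-1}\cup P_j$, so the $X_j$ form a chain.
Conversely, in a chain $X_j$ avoids $X_{j-2}$. By induction, the path of the chain has
labels $X_0,X_1\setminus X_0,\dots,X_{2q}\setminus X_{2q-1}$, and these partition the
candidates of the chain.
\end{proof}

We can now identify the best base in $m$ without any complexity assumption.

\begin{theorem}\label{thm:m}
For fixed $k$ and arbitrary $f$, \USCE{} can be solved deterministically in time
$\Ostar(2^m)$. Moreover, fix $\beta\in\mathcal B$ and $0<r<f$. Let $\mu$ be the infimum
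of all $b\ge1$ such that, for all constants $k$ and $a$, the instances with these
values of $k$, $f$, and $r$ and with at most $m^a$ voters can be solved in randomized
time $\Ostar(b^m)$. Then $\mu=\sigma$.
\end{theorem}
\begin{proof}
For the first claim, search the graph of Lemma~\ref{lem:dag} while storing the union
of the labels used so far.

Let $b>\mu$. Repeating the reduction of Lemma~\ref{lem:exact} solves \SC{} with $N^c$
sets in time $\Ostar(e^{\varepsilon N}b^{(1+\varepsilon)N})$, for all $c$ and
$\varepsilon$. By Corollary~\ref{cor:poly}, $\sigma\le b$. Hence $\sigma\le\mu$.

For the converse, fix $k$, $a$, and $\varepsilon>0$, and put
$d=\lceil(\log m)/\varepsilon\rceil$. Scores are at most $m^{a+1}$, so the graph of
Lemma~\ref{lem:dag} has size $m^{O(1)}$. Cut a clean path into at most $2m/d+1$
segments of at most $d$ arcs. Guess the ends of each segment $i$ and the total size
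$n_i$ of its labels, subject to $\sum_in_i\le m$. There are $2^{O(\varepsilon m)}$
guesses, with a constant that depends only on $k$ and $a$.

Let $\mathcal F_i$ consist of the sets of size $n_i$ that are the disjoint union of
the labels of a path between the ends of segment $i$. Write $m-\sum_in_i$ as a sum of
at most $m/d+1$ integers from $[d]$. For each summand, add one more family, consisting
of all subsets of $C$ of that size. We obtain $t=o(m)$ families, which can be listed in
time $m^{O(d)}$. Their set sizes sum to $m$. So a clean path agreeing with the guess
exists if and only if $C$ can be covered by one set from each family.

For each family, add one new element to all its sets, and ask for a cover with $t$
sets. This is a \SC{} instance with $m+o(m)$ elements and sets of size at most
$kd+1=O(\log m)$. The total time is $2^{O(\varepsilon m)}(\sigma+\varepsilon)^{m+o(m)}$.
Hence $\mu\le\sigma$.
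\end{proof}

\section{The Case of Short Time Horizon}

For $f\ge2$, the utilitarian algorithm of Jain and Kaczmarczyk~\cite{JK} has an
exponent of order $k\tau f$. We reduce the exponent to order $k\tau/f$ and then bound
the base from below.

\begin{theorem}\label{thm:upper}
For fixed $k\ge2$ and arbitrary $f$, \USCE{} can be solved deterministically in time
$\Ostar(4^{(k-1)\tau/f+o(\tau/f)})$, and hence in time $\Ostar(4^{k\tau/f})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:two} to the even and the odd members of an optimal chain. It shows
that some optimal chain uses at most $2(k-1)q+k$ candidates. Run the algorithm of
Proposition~\ref{prop:path} on the graph of Lemma~\ref{lem:dag} for each
$p\le2(k-1)q+k$, and recall that $q<\tau/f$.
\end{proof}

When $f$ divides $\tau$, some optimal series uses only $k\tau/f$ candidates. The series
in Lemma~\ref{lem:exact} use almost twice as many, because both the even and the odd
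members carry new elements. This squares the base of the lower bound.

\begin{theorem}\label{thm:lower}
Fix $\beta\in\mathcal B$, integers $0<r<f$, and $b\ge1$. Suppose that, for every fixed
$k$, \USCE{} with these values of $k$, $f$, and $r$ can be solved in randomized time
$\Ostar(b^{k\tau/f})$. Then $b\ge\sigma^2$.
\end{theorem}
\begin{proof}
Repeating the reduction of Lemma~\ref{lem:exact} solves \SC{} with $N^c$ sets in time
$\Ostar(e^{\varepsilon N}b^{(1+\varepsilon)N/2})$, for all $c$ and $\varepsilon$.
Corollary~\ref{cor:poly} gives $\sigma\le e^\varepsilon b^{(1+\varepsilon)/2}$. Let
$\varepsilon$ tend to $0$.
\end{proof}

Setting $\sigma=2$ in Theorems~\ref{thm:m} and~\ref{thm:lower} shows that the bases of
both our algorithms are optimal.

\begin{corollary}
Assume the Log-Set Cover Conjecture. For all $\beta\in\mathcal B$, $0<r<f$, and
$0<\varepsilon<1$, there is a constant $k$ such that \USCE{} with these values of $k$,
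$f$, and $r$ has no randomized $\Ostar((2-\varepsilon)^m)$-time algorithm. There is also
a constant $k$ for which it has no randomized
$\Ostar((4-\varepsilon)^{k\tau/f})$-time algorithm.
\end{corollary}

\section{Conclusions and Future Directions}

For fixed committee size, the algorithms of Jain and Kaczmarczyk can be made
subexponential when the objective is egalitarian, when the horizon consists of whole
terms, or when $k\le3$. For utilitarian Chamberlin--Courant series with leftover days,
the Log-Set Cover Conjecture makes $2^m$ and $4^{k\tau/f}$ optimal as $k$ grows. For
$f=2$, the two situations differ only in the parity of $\tau$.

Three questions remain. First, we have not determined the best base for any single
$k\ge4$. In particular, our barrier for $k=4$ concerns \SC{} with fewer than $N^2$ sets,
and we do not know whether its hardness follows from the Log-Set Cover Conjecture.
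Second, if the conjecture fails, Theorem~\ref{thm:m} still identifies the base in $m$
for polynomially many voters. Is the base in $k\tau/f$ then exactly $\sigma^2$? Third,
our hard elections use unstructured preferences. It would be useful to know whether a
leftover day also matters on single-peaked or other restricted domains.

\appendix
\section{Few Candidates}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
We treat the three scores separately.

\paragraph{The score $\AppCC$.}
For each committee $S$, create $M-w(S)$ voters who approve $C\setminus S$. A committee
$W$ misses such a voter if and only if $W=S$. Hence $\AppCC(W)=n-M+w(W)$.

\paragraph{The score $\eCC$.}
Obtain $C'$ by adding $M+k$ dummies. For each $k$-subset $S$ of $C'$, create one voter.
This voter ranks $C\setminus S$ first, then all but $w(S)$ of the dummies outside $S$,
then $S$, and finally the remaining $w(S)$ dummies.

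The voter's satisfaction with $S$ is $k-1+w(S)$. A committee $W\subseteq C$ other than
$S$ has a member ranked above all dummies, so its satisfaction is at least $M+k$. No
committee has satisfaction below $k-1$. Hence $\eCC(W)=k-1+w(W)$ for every committee
$W\subseteq C'$.

\paragraph{The score $\CC$.}
Let $m=|C|$. For $T\subseteq C$ with $|T|\le k$, order $C\setminus T$ uniformly at
random and append $T$. The expected position of the best member of a committee $W$ is
\[
\varphi_T(W)=\frac{m-|T|+1}{|W\setminus T|+1}.
\]
This also holds for $T=W$. For committees $S$ and $W$ we have
\[
(k+1)\sum_{T\subseteq S}\frac{(-1)^{k-|T|}}{|W\setminus T|+1}=
\begin{cases}1&\text{if }W=S,\\0&\text{otherwise.}\end{cases}
\]
Indeed, if $c\in S\setminus W$, then the terms for $T\not\ni c$ and $T\cup\{c\}$ cancel.
If $W=S$, the sum is $\sum_i\binom ki\frac{(-1)^i}{i+1}=\int_0^1(1-x)^k\,dx=\frac1{k+1}$.

Put $D_0=\prod_{j=0}^k(m-j+1)$. The identity expresses $-D_0w$ as
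$\sum_Ta_T\varphi_T$ with integers $a_T$ of absolute value $m^{O(1)}$. By symmetry,
$\sum_T\varphi_T(W)$ does not depend on $W$. So after adding the same large integer to
all $a_T$, they are positive and satisfy
\[
\sum_Ta_T\varphi_T(W)=a_0-D_0w(W)
\]
for a number $a_0$ that does not depend on $W$.

It remains to replace the random orders by polynomially many votes. We use limited
independence, as in min-wise hashing~\cite{Ind}. Choose a prime
$p>2\tau m(k+1)^2\sum_Ta_T$ of polynomial size, and view $C$ as a subset of
$\mathbb F_p$. For each $T$ and each polynomial $\psi$ of degree at most $k$ over
$\mathbb F_p$, create $a_T$ voters. They sort $C\setminus T$ by the value of $\psi$ in
$\{0,\dots,p-1\}$, break ties in a fixed way, and rank $T$ last.

Fix $W$ and $T\ne W$. The position of the best member of $W$ is one plus the number of
candidates $c\notin T\cup W$ that precede all of $W\setminus T$. For a random $\psi$,
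the values on $\{c\}\cup(W\setminus T)$ are independent and uniform. They are distinct
except with probability at most $(k+1)^2/p$. If they are distinct, $c$ comes first with
probability $1/(|W\setminus T|+1)$. So the position, averaged over $\psi$, is within
$m(k+1)^2/p$ of $\varphi_T(W)$. For $T=W$ it equals $\varphi_T(W)$.

Summing over all voters gives
\[
\bigl|\CC(W)-(nm-p^{k+1}a_0)-p^{k+1}D_0\,w(W)\bigr|
\le p^{k+1}\cdot\frac{m(k+1)^2\sum_Ta_T}{p}<\frac{p^{k+1}}{2\tau}.
\]
The lemma follows with $a=nm-p^{k+1}a_0$ and $D=p^{k+1}D_0$.
\end{proof}

\end{document}
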